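\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ub}{\bar{\mathbf{u}}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\fh}{\hat{\mathbf{f}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xp}{\mathbf{x}_{\mathrm{p}}}
\newcommand{\phib}{\bm{\phi}}
\newcommand{\kap}{\bm{\kappa}}
\newcommand{\xib}{\bm{\xi}}
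\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tD}{t_{\mathcal{D}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf Integral Control Barrier Functions with Unknown Input Delay:\\ Probing, Identification, and Worst-Case Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safety filters that combine integral control barrier functions with predictor feedback tolerate an uncertain input delay through a robustness margin. This margin grows with the delay mismatch and can make state and input constraints incompatible. We show that a small probing signal removes this growth. The delay is unknown in an interval of arbitrary width $\Delta$ and drifts at a rate of at most $\nu\le1/2$. The state measurement and the prediction model have errors of at most $\eps\le1$. The plant is nonlinear and, on the operating region, it is bounded, regular, and uniformly injective in the input. After a start-up interval of fixed length, our controller keeps finitely many state and input constraints satisfied, provided that the delay-free design has a margin of order $\nu+\eps+\min\{\Delta,\sqrt{\eps}\}$. We assume neither excitation nor a bound on the prediction error. The guarantee covers the start-up as well if the plant starts at rest or with enough clearance. A two-state example with $\nu\le\Delta\le1$ shows that no causal controller improves this order in the worst case. In the same example, predictor feedback without probing needs a margin of $\Delta/2$ even with exact data, whichever estimate from the delay interval it uses. We check the hypotheses analytically for adaptive cruise control on a bounded operating region.
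\end{abstract}

\section{Introduction}

Control barrier functions (CBFs)~\cite{ames2017} turn a safety requirement into a pointwise inequality on the input. Integral control barrier functions (ICBFs)~\cite{ames2021} place this inequality on the rate of the input, so that limits on the state and on the actuator are treated alike. If the input is delayed by a known amount, the inequality can be imposed at a predicted state~\cite{krstic2009,molnar2023}.

Kiss, Da\c{s}, Molnar, and Ames~\cite{kiss2026} combined ICBFs with prediction under an uncertain constant delay. Building on~\cite{nanayakkara2025,alan2022}, they represent the prediction error by a disturbance in the integral controller. Their main theorem gives safety when a robustness margin dominates an assumed bound on this disturbance. For a fixed delay estimate, that bound is in general proportional to the delay mismatch. However, joint state and input constraints leave room for only a limited margin, so the theorem certifies exact safety only for a limited mismatch. Robust designs based on integral quadratic constraints~\cite{seiler2022} likewise guard against the whole uncertainty at all times.

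Estimating the delay is the natural remedy, and it has a substantial literature in stabilization~\cite{bresch2014,gaudette2014}. For safety, Kim et al.~\cite{kim2024} maintain a non-increasing interval of possible constant delays, and they note that it does not shrink while the input is constant. Zhao, Wang, and Lan~\cite{zhao2026} obtain safety and finite-time identification for strict-feedback linear plants with a constant delay and many unknown parameters, using a measurement of the distributed actuator state. For time-varying delays, Jung et al.~\cite{jung2026} bound the tracking error of a predictive controller in terms of the delay estimation error. These results do not determine the margin that a nonlinear plant needs when its delay must be learned from inexact state data.

Learning the delay requires an informative input. It is known that nonsmooth inputs make the delays of linear systems identifiable~\cite{orlov2002}. Safe excitation has been studied for parametric uncertainty~\cite{naveed2026}, and the conflict between safety and gathering information is the subject of~\cite{saligrama2026}. Balancing excitation against estimation error is also a familiar source of square-root rates~\cite{simchowitz2020}. The difficulty specific to a delay is that the total input must differ from all of its own time shifts, while the safety filter may cancel a probe or produce a nearly periodic input.

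In this paper, we determine the worst-case order of the margin for regular plants that are uniformly injective in the input. Let $\Delta$ be the width of the delay interval, $\nu$ the drift rate of the delay, and $\eps$ the bound on measurement and model errors. Put
\begin{equation}
\Gamma:=\nu+\eps+\min\{\Delta,\sqrt{\eps}\}.
\label{eq:Gamma}
\end{equation}
First, we show that adding a small ramp with the right sign separates any planned input from all of its shifts. Second, we use this fact to prove that the disturbance is $O(\Gamma)$ after a finite start-up. This replaces the assumption of~\cite{kiss2026} by a bound that tends to zero with $\eps$ and $\nu$ for every delay interval. Consequently, strict delay-free compatibility on a compact safe set suffices for safety from rest when $\eps$ and $\nu$ are small. Third, we give an example with $\nu\le\Delta\le1$ in which every causal controller needs a margin of $\Gamma/6$. There, the controller of~\cite{kiss2026} needs $\Delta/2$ even with exact data and an arbitrary delay estimator. The example also shows that injectivity and a condition on the start-up, the main hypotheses we add to~\cite{kiss2026}, cannot simply be omitted.

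Section~\ref{sec:background} recalls ICBFs and the theorem of~\cite{kiss2026}. Section~\ref{sec:main} contains the controller, its analysis, and the lower bound. Section~\ref{sec:acc} treats adaptive cruise control, and Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\subsection{Integral Control Barrier Functions}

Let $\f:\R^n\times\R^m\to\R^n$ and $\phib:\R^n\times\R^m\to\R^m$ be continuously differentiable. Without delay, the closed loop is
\begin{equation*}
\dot\x=\f(\x,\uu),\qquad \dot\uu=\kap(\x,\uu),\qquad \kap:=\phib+\qq,
\end{equation*}
where $\phib$ is a nominal integral controller and $\qq$ is a safety correction. Finitely many continuously differentiable functions $h_i$ define the safe set
\begin{equation*}
\Scal:=\{(\x,\uu):h_i(\x,\uu)\ge0\ \text{for all } i\}.
\end{equation*}
An input constraint $h_u(\uu)\ge0$ already has this form. A state constraint $h_x(\x)\ge0$ is represented by the extended barrier $h_e=\frac{\partial h_x}{\partial\x}\f+\alpha_x(h_x)$, as in~\cite{ames2021}. All functions $\alpha:\R\to\R$ below are continuous, strictly increasing, and zero at zero. Define
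\begin{equation*}
\bb_i:=\Big(\frac{\partial h_i}{\partial\uu}\Big)^{\!\top},\qquad
a_i:=-\frac{\partial h_i}{\partial\x}\f-\bb_i^\top\phib-\alpha_i(h_i).
\end{equation*}
The robust ICBF inequalities of~\cite{kiss2026} are
\begin{equation}
\begin{gathered}
\bb_i^\top\qq\ge a_i+r_i,\\
r_i:=\mu_i(h_i)\norm{\bb_i}+\sigma_i(h_i)\norm{\bb_i}^2.
\end{gathered}
\label{eq:robust}
\end{equation}
We allow any continuous non-increasing $\mu_i,\sigma_i:\R\to[0,\infty)$, and we call $\min_i\mu_i(0)$ the \emph{margin}.

\subsection{Robustness to Prediction Errors}

For a constant delay $\tau$, the controller of~\cite{kiss2026} is $\dot\uu=\kap(\hat\x_{\rm p},\uu)$, where $\hat\x_{\rm p}(t)$ estimates $\xp(t)=\x(t+\tau)$. The associated disturbance is $\dd=\kap(\hat\x_{\rm p},\uu)-\kap(\xp,\uu)$.

\begin{theorem}[{\cite[Thm.~2]{kiss2026}}]
\label{thm:source}
Consider one ICBF or a compatible robust pair $(h_e,h_u)$, with all nonpositive numbers as regular values. Let $\mu_i,\sigma_i$ be positive, decreasing, and continuously differentiable. Suppose that $\norm{\dd(t)}\le\delta$ for all $t\ge0$, and that $(\x(t),\uu(t-\tau))\in\Scal$ for $t\in[0,\tau]$. If a locally Lipschitz $\qq$ satisfies \eqref{eq:robust} on the set where
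\begin{equation}
-4\sigma_i(h_i)\alpha_i(h_i)\le(\mu_i(0)-\delta)^2\quad\text{for all } i,
\label{eq:sourceset}
\end{equation}
then this set is forward invariant. If $\delta\le\min_i\mu_i(0)$, then so is $\Scal$.
\end{theorem}

We state this theorem for comparison. Our proofs do not depend on it.

\section{Integral CBFs with Unknown Input Delay}
\label{sec:main}

We now let the delay vary and consider
\begin{equation}
\dot\x(t)=\f\big(\x(t),\uu(t-\tau(t))\big),
\label{eq:plant}
\end{equation}
with a continuous initial input history. The constraints apply to the physical pair $\z(t):=(\x(t),\uu(t-\tau(t)))$. The controller has access to its own past commands, a measurement $\y$ of $\x$, and a model $\fh$ of $\f$. It does not measure the delayed input.

\begin{assumption}
\label{as:plant}
There are an open set $\Xcal\subset\R^n$, an open convex set $\Ucal\subset\R^m$, and $L\ge1$ with the following properties. On $\Xcal\times\Ucal$, the maps $\f$ and $\partial\f/\partial\uu$ are bounded by $L$ and $L$-Lipschitz, and
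\begin{equation}
\norm{\f(\x,\uu)-\f(\x,\uu')}\ge\norm{\uu-\uu'}/L.
\label{eq:injective}
\end{equation}
The maps $\fh$ and $\kap$ are bounded by $L$ and $L$-Lipschitz on $\R^n\times\R^m$.
\end{assumption}

Bounds on $\fh$ and $\kap$ over $\Xcal\times\Ucal$ are enough, since these maps can be redefined elsewhere by Lipschitz extension. For a control-affine plant, \eqref{eq:injective} says that the input matrix has uniformly full column rank. Underactuated plants are allowed.

\begin{assumption}
\label{as:delay}
The delay $\tau:[0,\infty)\to[\tau_-,\tau_+]$ is $\nu$-Lipschitz, where $0\le\tau_-<\tau_+$ and $0\le\nu\le1/2$. The signal $\y$ is measurable. For some $\eps\in[0,1]$, we have $\norm{\y(t)-\x(t)}\le\eps$ for all $t$ and $\norm{\fh-\f}\le\eps$ on $\Xcal\times\Ucal$. The numbers $\tau_\pm,\nu,\eps$ are known, and $\Delta:=\tau_+-\tau_-$.
\end{assumption}

\begin{assumption}
\label{as:barrier}
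The inequalities \eqref{eq:robust} hold on an open set $\Dcal\subset\Xcal\times\Ucal$ that contains $\z(0)$.
\end{assumption}

As usual for varying delays~\cite{bekiaris2013}, we use the arrival time $T(t)$ of the command $\uu(t)$, defined by $T(t)-\tau(T(t))=t$. The map $T$ is increasing and bi-Lipschitz, with $|\dot T-1|\le2\nu$ almost everywhere (a.e.). The true predicted state $\xp(t):=\x(T(t))$ satisfies
\begin{equation}
\dot\x_{\rm p}=\dot T\,\f(\xp,\uu),\qquad \z(T(t))=(\xp(t),\uu(t)).
\label{eq:xp}
\end{equation}
If $\uu$ is Lipschitz on $[0,\infty)$, then for a.e. $t\ge T(0)$,
\begin{equation}
\begin{aligned}
\dot\z&=\big(\f(\z),\,\kap(\z)+\dd\big),\\
\dd(t)&:=(1-\dot\tau(t))\,\dot\uu(t-\tau(t))-\kap(\z(t)).
\end{aligned}
\label{eq:d}
\end{equation}
Thus delay drift also acts as a matched disturbance. In the setting of Theorem~\ref{thm:source}, this $\dd$ is the earlier one shifted by $\tau$.

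\subsection{Predictor Feedback with Probing}

Fix a period $w>0$, an amplitude $\eta\in[0,1]$, and a unit vector $\mathbf e\in\R^m$. Throughout, $C$ denotes positive constants that depend only on $L$, $w$, and an upper bound for $\tau_+$. Constants with subscripts have the same dependence and keep their values. Let $t_k:=kw$ and
\begin{equation*}
k_1:=1+\lceil2\Delta/w\rceil,\quad \ell:=1+\lceil\tau_+/w\rceil,\quad k_*:=k_1+\ell.
\end{equation*}
The \emph{start-up} ends at $t_*:=k_*w<\tau_++2\Delta+4w$. For $j\ge k_1$, define the windows
\begin{equation*}
J_j:=[t_j-w-\Delta,\ t_{j+1}],\qquad W_j:=J_j+[\tau_-,\tau_+].
\end{equation*}
Then $|W_j|=2w+2\Delta$, $W_j\subset[0,t_{j+\ell}]$, and
\begin{equation}
J_j\subset W_j-\theta\subset[0,t_{j+\ell}]\quad\text{for all }\theta\in[\tau_-,\tau_+].
\label{eq:windows}
\end{equation}
For a signal $\g$ on an interval $W$, write $\osc_W\g:=\sup_{t,t'\in W}\norm{\g(t)-\g(t')}$ and
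\begin{equation*}
[\g]_W:=\sup_{t,t'\in W}\Big\lVert\int_{t'}^t\g\Big\rVert .
\end{equation*}
This seminorm is the oscillation of a primitive of $\g$. We also write $\nabla_s\g(t):=\g(t)-\g(t-s)$.

At each time $t_k$ with $k\ge k_*$, the controller takes four steps.

\emph{1) Estimate.} With $W=W_{k-\ell}$, choose $\hat\tau_k\in[\tau_-,\tau_+]$ to minimize the continuous function
\begin{equation*}
R(\theta):=\osc_{t\in W}\Big(\y(t)-\int_{\min W}^t\fh\big(\y(\vartheta),\uu(\vartheta-\theta)\big)\,\mathrm d\vartheta\Big).
\end{equation*}

\emph{2) Predict.} Set $\xib(t_k):=\bm\zeta(\hat\tau_k)$, where
\begin{equation*}
\bm\zeta'(\vartheta)=\fh\big(\bm\zeta(\vartheta),\uu(t_k+\vartheta-\hat\tau_k)\big),\qquad\bm\zeta(0)=\y(t_k).
\end{equation*}

\emph{3) Plan.} On $[t_k,t_{k+1}]$, simulate the delay-free loop
\begin{equation}
\dot\xib=\fh(\xib,\ub),\quad \dot\ub=\kap(\xib,\ub),\quad \ub(t_k)=\uu(t_k).
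\label{eq:plan}
\end{equation}

\emph{4) Probe.} Continue the past input to $[t_k,t_{k+1}]$ in the two ways
\begin{equation}
\uu^\pm(t):=\ub(t)\pm\eta(t-t_k)\mathbf e.
\label{eq:probe}
\end{equation}
Apply a continuation with the larger value of
\begin{equation*}
E_k(\uu^\pm):=\inf_{0<s\le\Delta}\frac{[\nabla_s\uu^\pm]_{J_k}}{s}.
\end{equation*}

For $k<k_*$, the plan $\ub$ may be any $L$-Lipschitz function that is chosen at $t_k$ and satisfies $\ub(t_k)=\uu(t_k)$. It is applied unchanged for $k<k_1$, and through Step~4 for $k\ge k_1$. The \emph{default start-up} uses \eqref{eq:plan} and continues $\xib$ without resets from an initial guess $\xib(0)$. We denote the error of this guess by
\begin{equation*}
e_0:=\norm{\xib(0)-\xp(0)}.
\end{equation*}

In all cases $\uu$ is $2L$-Lipschitz on $[0,\infty)$. Let $\tD\in(0,\infty]$ be the first time at which $\z$ leaves $\Dcal$. The commands of each period are fixed at its beginning, and $\f$ is bounded on $\Dcal$. Hence the solution exists on $[0,\tD)$. If $\tD<\infty$, it extends continuously to $\tD$, with $\z(\tD)\notin\Dcal$.

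\subsection{Feasibility}

The available margin is a property of the plant and the barriers. By Farkas' lemma, \eqref{eq:robust} is solvable at a point exactly when $\sum_i\lambda_i(a_i+r_i)\le0$ for all $\lambda_i\ge0$ with $\sum_i\lambda_i\bb_i=\mathbf0$. The nominal law enters $a_i$ only through $-\bb_i^\top\phib$, so it cancels from this sum. In particular, retuning $\phib$, as suggested after~\cite[Prop.~1]{kiss2026}, cannot enlarge the feasible margin.

On the other hand, strict compatibility always provides some margin. This follows from the standard partition-of-unity argument~\cite{artstein1983}.

\begin{proposition}
\label{prop:feasible}
Let $\mathcal K\subset\Xcal\times\Ucal$ be compact. Suppose that at each point of $\mathcal K$, some $\vv$ satisfies
\begin{equation}
\bb_i^\top\vv>a_i\quad\text{for all } i.
\label{eq:strict}
\end{equation}
Then there are $\mu>0$, an open set $\Dcal$ with $\mathcal K\subset\Dcal\subset\Xcal\times\Ucal$, and a bounded Lipschitz $\kap$ such that $\qq=\kap-\phib$ satisfies \eqref{eq:robust} on $\Dcal$ with $\mu_i\equiv\sigma_i\equiv\mu$.
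\end{proposition}

\begin{proof}
By continuity and compactness, there are $\mu>0$ and finitely many open sets $\mathcal O_l\subset\Xcal\times\Ucal$ covering $\mathcal K$, on each of which a constant vector $\vv_l$ satisfies \eqref{eq:robust}. Choose smooth $\psi_l\ge0$, compactly supported in $\mathcal O_l$, whose sum is one on a neighborhood $\Dcal$ of $\mathcal K$. Since \eqref{eq:robust} is affine in $\qq$, the map $\kap=\sum_l\psi_l(\phib+\vv_l)$ has the required properties.
\end{proof}

This margin may be small. The rest of the section shows that a small margin is enough.

\subsection{Delay Identification}

We first prove that one of the two signs in \eqref{eq:probe} works for all shifts at once, whatever the plan and the past input are. The proof commutes two shifts, an idea familiar from the periodicity theorem of Fine and Wilf~\cite{fine1965}.

\begin{lemma}
\label{lem:probe}
For every $k\ge k_1$, the applied input satisfies
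\begin{equation*}
E_k(\uu)\ge\gamma:=\frac{\eta w^2}{2(w+\Delta)}.
\end{equation*}
\end{lemma}

\begin{proof}
Suppose that both candidates have $E_k<\gamma$, and let $U^\pm(t):=\int_0^t\uu^\pm$. Then there are $s_\pm\in(0,\Delta]$ with
\begin{equation*}
\osc_{J_k}\nabla_{s_\pm}U^\pm<\gamma s_\pm.
\end{equation*}
Put $n_\pm:=\lceil w/s_\pm\rceil$ and $S_\pm:=n_\pm s_\pm\in[w,w+\Delta)$. Telescoping gives
\begin{equation*}
\nabla_{S_-}\nabla_{S_+}U^+(t_{k+1})
=\sum_{l=0}^{n_+-1}\nabla_{S_-}\nabla_{s_+}U^+(t_{k+1}-ls_+).
\end{equation*}
Since $ls_+<w$ and $S_-<w+\Delta$, each summand is a difference of two values of $\nabla_{s_+}U^+$ on $J_k$. The sum therefore has norm less than $\gamma S_+$. In the same way, $\norm{\nabla_{S_+}\nabla_{S_-}U^-(t_{k+1})}<\gamma S_-$. The two difference operators commute, so
\begin{equation*}
\norm{\nabla_{S_+}\nabla_{S_-}(U^+-U^-)(t_{k+1})}<\gamma(S_++S_-)\le\eta w^2.
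\end{equation*}
However, $U^+-U^-$ vanishes up to $t_k$ and equals $\eta w^2\mathbf e$ at $t_{k+1}$. As $S_\pm\ge w$, the left side equals $\eta w^2$, a contradiction.
\end{proof}

Next, we show that the plant preserves this separation.

\begin{lemma}
\label{lem:equiv}
Let Assumption~\ref{as:plant} hold, and let $W$ be a compact interval with $2w\le|W|\le2w+2\tau_+$. Let $\x:W\to\Xcal$ and $\uu_1,\uu_2:W\to\Ucal$ be $3L$-Lipschitz, with $\norm{\uu_1-\uu_2}\le2L\tau_+$. Then $\g:=\uu_1-\uu_2$ and $\mathbf F:=\f(\x,\uu_1)-\f(\x,\uu_2)$ satisfy
\begin{equation*}
C^{-1}[\g]_W\le[\mathbf F]_W\le C[\g]_W.
\end{equation*}
\end{lemma}

\begin{proof}
For a Lipschitz matrix function $M$ and any continuous signal $\g$, integration by parts gives
\begin{equation}
[M\g]_W\le\big(\sup\norm{M}+|W|\operatorname{Lip}M\big)[\g]_W.
\label{eq:parts}
\end{equation}
Since $\Ucal$ is convex, $\mathbf F=G\g$ with
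\begin{equation*}
G:=\int_0^1\frac{\partial\f}{\partial\uu}(\x,\uu_2+\lambda\g)\,\mathrm d\lambda.
\end{equation*}
The function $G$ is bounded by $L$ and $C$-Lipschitz, which proves the upper bound.

For the lower bound, note that \eqref{eq:injective} gives $\norm{\frac{\partial\f}{\partial\uu}\vv}\ge\norm{\vv}/L$ for all $\vv$. Suppose first that $\sup\norm{\g}\le L^{-2}$. Then $G$ is within $1/(2L)$ of $\frac{\partial\f}{\partial\uu}(\x,\uu_2)$, so $\norm{G\vv}\ge\norm{\vv}/(2L)$. Hence $G^\dagger=(G^\top G)^{-1}G^\top$ is bounded by $C$ and $C$-Lipschitz. Applying \eqref{eq:parts} to $\g=G^\dagger\mathbf F$ proves the claim.

Otherwise, \eqref{eq:injective} gives $\norm{\mathbf F(t')}\ge L^{-3}$ at some $t'\in W$. Since $\mathbf F$ is $C$-Lipschitz, it stays within $L^{-3}/2$ of $\mathbf F(t')$ on a subinterval of length at least $1/C$. Thus $[\mathbf F]_W\ge1/C$, while $[\g]_W\le2L\tau_+|W|\le C$.
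\end{proof}

Treating the drift as additional noise would now give an estimation error of order $(\eps+\nu)/\eta$, and hence a margin of order $\sqrt{\eps+\nu}$. The next result is sharper. It uses the fact that an input which amplifies the drift is correspondingly more informative about the delay.

\begin{proposition}
\label{prop:estimate}
Let Assumptions~\ref{as:plant} and~\ref{as:delay} hold. There is a constant $C_0$ such that, if $\eta>0$, $\eta\ge C_0\nu$, $k\ge k_*$, and $T(t_k)<\tD$, then
\begin{equation*}
\beta_k:=\max_{t\in[t_k,t_k+\tau_+]}|\hat\tau_k-\tau(t)|\le C\Big(\nu+\frac{\eps}{\eta}\Big).
\end{equation*}
\end{proposition}

\begin{proof}
Let $W=W_{k-\ell}$, $\vartheta_0:=\min W$, $\bar\tau:=\tau(\vartheta_0)$, and $\hat\tau:=\hat\tau_k$. On $W$, write $\uu^\theta(\vartheta):=\uu(\vartheta-\theta)$ for constant $\theta$, and $\uu^{\rm tr}(\vartheta):=\uu(\vartheta-\tau(\vartheta))$. Because $T(t_k)<\tD$, we have $\x\in\Xcal$ and $\uu\in\Ucal$ on $[0,t_k]$. By \eqref{eq:windows}, Lemma~\ref{lem:equiv} applies to any two of these delayed signals. Set
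\begin{equation*}
s:=|\hat\tau-\bar\tau|,\quad A:=\osc_W\uu^{\bar\tau},\quad Q:=[\uu^{\bar\tau}-\uu^{\hat\tau}]_W.
\end{equation*}

\emph{Effect of the drift.} Let $V$ be a primitive of $\uu-\uu(\vartheta_0-\bar\tau)$. For $\vartheta\in W$, the points $\vartheta-\tau(\vartheta)$ and $\vartheta-\bar\tau$ are at most $\nu|W|$ apart. Between them, $\norm{V'}\le A+2L\nu|W|$. Almost everywhere on $W$,
\begin{align*}
\uu^{\rm tr}-\uu^{\bar\tau}
&=\frac{\mathrm d}{\mathrm d\vartheta}\big(V(\vartheta-\tau(\vartheta))-V(\vartheta-\bar\tau)\big)\\
&\quad+\dot\tau(\vartheta)V'(\vartheta-\tau(\vartheta)).
\end{align*}
Integrating this identity yields
\begin{equation}
[\uu^{\rm tr}-\uu^{\bar\tau}]_W\le3\nu|W|\big(A+2L\nu|W|\big).
\label{eq:drift}
\end{equation}

\emph{Upper bound on $Q$.} By \eqref{eq:plant} and Assumption~\ref{as:delay}, the residual $R(\theta)$ differs from $[\f(\x,\uu^{\rm tr})-\f(\x,\uu^\theta)]_W$ by at most $2\eps+(1+L)|W|\eps$. Since $R(\hat\tau)\le R(\bar\tau)$, Lemma~\ref{lem:equiv} gives
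\begin{equation*}
[\uu^{\rm tr}-\uu^{\hat\tau}]_W\le C\big(\eps+[\uu^{\rm tr}-\uu^{\bar\tau}]_W\big).
\end{equation*}
With \eqref{eq:drift} and the triangle inequality, we obtain a constant $C_1\ge1$ such that
\begin{equation}
Q\le C_1(\eps+\nu A+\nu^2).
\label{eq:Qupper}
\end{equation}

\emph{Lower bounds on $Q$.} We claim that
\begin{equation}
Q\ge\gamma s\qquad\text{and}\qquad Q\ge sA-2Ls^2.
\label{eq:Qlower}
\end{equation}
The first inequality follows from Lemma~\ref{lem:probe}, because $W-\min\{\bar\tau,\hat\tau\}$ contains $J_{k-\ell}$. For the second, $\vartheta\mapsto\int_{\vartheta-\hat\tau}^{\vartheta-\bar\tau}\uu$ is a primitive of $\uu^{\bar\tau}-\uu^{\hat\tau}$. It differs from $(\hat\tau-\bar\tau)\uu^{\bar\tau}(\vartheta)$ by at most $Ls^2$, and the latter function has oscillation $sA$.

\emph{Conclusion.} Suppose that $s>2C_1\nu$. Insert $A\le Q/s+2Ls$ and $\nu^2\le\nu s$ into \eqref{eq:Qupper}. The term $C_1\nu Q/s$ is at most $Q/2$, so
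\begin{equation*}
\gamma s\le Q\le2C_1\eps+6LC_1\nu s.
\end{equation*}
Choose $C_0\ge24LC_1(w+\tau_+)/w^2$. Then $\eta\ge C_0\nu$ implies $\gamma\ge12LC_1\nu$, and hence $s\le4C_1\eps/\gamma$. In either case, $s\le\max\{2C_1\nu,\,4C_1\eps/\gamma\}$. Finally, $\gamma\ge\eta/C$, and $|\tau(t)-\bar\tau|\le C\nu$ on $[t_k,t_k+\tau_+]$.
\end{proof}

\subsection{Robust Safety}

Write $c_+:=\max\{c,0\}$. For $\delta\ge0$, let $\rho_i(\delta)$ be the least $\rho\ge0$ with
\begin{equation}
-4\sigma_i(-\rho)\alpha_i(-\rho)\ge\big(\delta-\mu_i(-\rho)\big)_+^2,
\label{eq:rho}
\end{equation}
and let $\rho_i(\delta)=\infty$ if there is none. Define the closed set
\begin{equation*}
\Scal_\delta:=\{(\x,\uu):h_i(\x,\uu)\ge-\rho_i(\delta)\ \text{for all } i\}.
\end{equation*}
It is contained in the set \eqref{eq:sourceset}, and it equals $\Scal$ when $\delta\le\min_i\mu_i(0)$. The next lemma is the square-completion argument of~\cite{kiss2026,alan2022}, in a form that needs no regular values.

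\begin{lemma}
\label{lem:barrier}
Let Assumption~\ref{as:barrier} hold, let $T(0)\le t'<\tD$, and suppose that $\norm{\dd}\le\delta$ a.e. on $[t',\tD)$. If $\z(t')\in\Scal_\delta$, then $\z\in\Scal_\delta$ on $[t',\tD)$, and $\tD=\infty$ if moreover $\Scal_\delta\subset\Dcal$. Whenever $\tD=\infty$, we have $\liminf_{t\to\infty}h_i(\z(t))\ge-\rho_i(\delta)$, regardless of $\z(t')$.
\end{lemma}

\begin{proof}
Fix $i$ with $\rho:=\rho_i(\delta)<\infty$ and drop the index. At a.e. time with $h\le-\rho$, \eqref{eq:robust}, \eqref{eq:d}, and the monotonicity of $\mu,\sigma$ give
\begin{align*}
\dot h&\ge-\alpha(h)-\big(\delta-\mu(-\rho)\big)_+\norm{\bb}+\sigma(-\rho)\norm{\bb}^2\\
&\ge\alpha(-\rho)-\alpha(h)\ge0,
\end{align*}
where the second step uses \eqref{eq:rho}. The function $h(\z(t))$ is locally absolutely continuous, so it cannot fall below $-\rho$. For each $c>0$, it also increases at a uniform positive rate while $h\le-\rho-c$, which gives the limit inferior. Finally, if $\z$ stays in $\Scal_\delta\subset\Dcal$ and $\tD<\infty$, then closedness gives $\z(\tD)\in\Dcal$, which is impossible.
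\end{proof}

We balance the size of the probe against the estimation error by choosing
\begin{equation}
\eta:=\begin{cases}
C_0\nu+\sqrt\eps,&\text{if } C_0\nu+\sqrt\eps\le\min\{1,\Delta\},\\
0,&\text{otherwise.}
\end{cases}
\label{eq:eta}
\end{equation}
We can now state the main result. The case $\eps=\nu=0$ is covered in Remark~\ref{rem:special}.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:plant}--\ref{as:barrier} hold with $\eps+\nu>0$, and apply the controller above with \eqref{eq:eta}. There is a constant $C_*$, depending only on $L$, $w$, and an upper bound for $\tau_+$, for which the following statements hold with
\begin{equation*}
\delta_*:=C_*\Gamma,\qquad\delta_0:=C_*(\Gamma+e_0).
\end{equation*}

(a) For any start-up, $\norm{\dd}\le\delta_*$ a.e. on $[T(t_*),\tD)$. For the default start-up, also $\norm{\dd}\le\delta_0$ a.e. on $[T(0),\tD)$.

(b) For any start-up, suppose that $T(t_*)<\tD$ and $\z(T(t_*))\in\Scal_{\delta_*}\subset\Dcal$. Then $\z(t)\in\Scal_{\delta_*}$ for all $t\ge T(t_*)$. If the margin is at least $C_*\Gamma$, this set is $\Scal$ itself.

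(c) For the default start-up, suppose that $\z\in\Scal$ on $[0,T(0)]$ and $\Scal_{\delta_0}\subset\Dcal$. Then $\z(t)\in\Scal_{\delta_0}$ for all $t\ge0$, and $\liminf_{t\to\infty}h_i(\z(t))\ge-\rho_i(\delta_*)$ for every $i$.
\end{theorem}

\begin{proof}
We consider only command times $t$ with $T(t)<\tD$, and we write $e(t):=\norm{\xib(t)-\xp(t)}$.

First, we claim that
\begin{equation}
\eta\le C\Gamma\qquad\text{and}\qquad\beta_k\le C\Gamma\quad(k\ge k_*).
\label{eq:beta}
\end{equation}
In the first case of \eqref{eq:eta}, we have $\sqrt\eps\le\Delta$ and $\eps/\eta\le\sqrt\eps$, so Proposition~\ref{prop:estimate} proves the claim. In the second case, $\eta=0$ and $\beta_k\le\Delta$. If $\Delta\le\sqrt\eps$, then $\Delta\le\Gamma$. If not, then $\Delta\le\max\{1,\tau_+\}(C_0\nu+\sqrt\eps)\le C\Gamma$.

Next, we bound the error just after a reset at $t_k\ge t_*$. Compare $\bm\zeta(\vartheta)$ from Step~2 with $\x(t_k+\vartheta)$ for $0\le\vartheta\le\min\{\hat\tau_k,T(t_k)-t_k\}$. The initial values differ by at most $\eps$. The inputs are values of $\uu$ on $[0,t_k]$ at times at most $\beta_k$ apart, so they differ by at most $2L\beta_k$. The model error along the true trajectory is at most $\eps$. By Gr\"onwall's inequality, the two solutions differ by at most $C(\eps+\beta_k)$. The horizons $\hat\tau_k$ and $T(t_k)-t_k=\tau(T(t_k))$ differ by at most $\beta_k$, and both solutions have speed at most $L$. Hence
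\begin{equation}
e(t_k)\le C(\eps+\beta_k).
\label{eq:reset}
\end{equation}

Now consider any period in which the plan is \eqref{eq:plan}. There $\norm{\uu-\ub}\le\eta w$, so \eqref{eq:xp} gives
\begin{equation}
\dot e\le L(e+\eta w)+\eps+2L\nu\quad\text{a.e.}
\label{eq:growth}
\end{equation}
Moreover, $\norm{\dot\uu-\kap(\xib,\ub)}\le\eta$ and $\norm{\dot\uu}\le2L$. By \eqref{eq:d},
\begin{equation}
\norm{\dd(T(t))}\le2L\nu+\eta+L\big(e(t)+\eta w\big)\quad\text{a.e.}
\label{eq:dbound}
\end{equation}
For $t\ge t_*$, integrating \eqref{eq:growth} over at most one period and using \eqref{eq:beta}--\eqref{eq:reset} gives $e(t)\le C\Gamma$. For the default start-up, integrating \eqref{eq:growth} over $[0,t_*)$ gives $e(t)\le C(e_0+\eps+\nu+\eta)$. Since $T$ is bi-Lipschitz, \eqref{eq:dbound} proves (a).

Statement (b) follows from (a) and Lemma~\ref{lem:barrier} with $t'=T(t_*)$ and $\delta=\delta_*$. For (c), apply the lemma with $t'=T(0)$ and $\delta=\delta_0$. This gives invariance and $\tD=\infty$. Then apply its last statement with $t'=T(t_*)$ and $\delta=\delta_*$.
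\end{proof}

The only prediction error that enters as data is $e_0$, the error at a single instant. It does not affect the margin needed after the start-up. We say that the plant \emph{starts at rest} if the input history is a constant $\uu_0$ and $\f(\x(0),\uu_0)=\mathbf0$.

\begin{corollary}
\label{cor:start}
In the setting of Theorem~\ref{thm:main}, use the default start-up. Suppose that $\Scal\subset\Dcal$ and $\z\in\Scal$ on $[0,T(0)]$. Then $\z(t)\in\Scal$ for all $t\ge0$ in each of the following cases.

(i) The plant starts at rest, $\xib(0)=\y(0)$, and the margin is at least $2C_*\Gamma$.

(ii) The margin is at least $C_*\Gamma$. For every $i$, we have $\norm{\bb_i}\le L$ on $\Dcal$, $\alpha_i(h)\le Lh$ for $h\ge0$, and $h_i(\z(T(0)))\ge\exp(2Lt_*)\,\delta_0$.
\end{corollary}

\begin{proof}
In case (i), $\xp(0)=\x(0)$, so $e_0\le\eps\le\Gamma$ and $\Scal_{\delta_0}=\Scal$. Theorem~\ref{thm:main}(c) applies. In case (ii), Theorem~\ref{thm:main}(a) gives $\dot h_i\ge-L(h_i+\delta_0)$ after $T(0)$, as long as $\z\in\Scal$. Since $T(t_*)-T(0)\le2t_*$, every $h_i$ stays positive up to $T(t_*)$. Theorem~\ref{thm:main}(b) then applies.
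\end{proof}

In particular, robust compatibility at a level set by the delay mismatch can be replaced by a delay-free condition.

\begin{corollary}
\label{cor:any}
Let $\f$ and $\fh$ satisfy Assumption~\ref{as:plant}. Let $\Scal\subset\Xcal\times\Ucal$ be compact, and let \eqref{eq:strict} be solvable at each of its points. For every interval $[\tau_-,\tau_+]$, there are $\eps_0>0$ and a controller with the following property. Whenever Assumption~\ref{as:delay} holds with $\eps,\nu\le\eps_0$ and the plant starts at rest in $\Scal$, we have $\z(t)\in\Scal$ for all $t\ge0$.
\end{corollary}

\begin{proof}
Take $\mu,\Dcal,\kap$ from Proposition~\ref{prop:feasible} with $\mathcal K=\Scal$, and enlarge $L$ to cover $\kap$. Choose $\eps_0\le1/2$ with $6C_*\sqrt{\eps_0}\le\mu$. Tune the controller for $\eps=\nu=\eps_0$, so that $\Gamma\le3\sqrt{\eps_0}$, and use Corollary~\ref{cor:start}(i).
\end{proof}

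\begin{remark}[Special Cases]
\label{rem:special}
If $\nu=0$ and $\Delta\le\sqrt\eps$, then $\Gamma=\eps+\Delta$, the order obtained with a fixed delay estimate. If $\eps=\nu=0$, take any $\eta\in(0,1]$. Provided that $T(t_*)<\tD$, Proposition~\ref{prop:estimate} gives $\hat\tau_{k_*}=\tau$. We may then freeze the estimate and stop probing. By \eqref{eq:reset}--\eqref{eq:dbound}, $\dd=\mathbf0$ after $T(t_*)$, so no margin is needed from then on. During the default start-up from rest, $\norm{\dd}\le C\eta$. Thus any positive margin covers the start-up when $\eta$ is small.
\end{remark}

\subsection{Optimality of the Margin}

We construct a plant whose input must stay close to zero for a while and then change at the right moment. Fix smooth functions $\chi,g:\R\to\R$ that are bounded together with their first two derivatives. Let $\chi(0)=0$, $0<\chi\le1$ on $(0,\infty)$, and $\chi=1$ on $[1,\infty)$. Let $g=0$ on $(-\infty,1]$ and $g'=1$ on $[2,4]$. For $\mu,\Delta\in(0,1]$, consider
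\begin{equation}
\begin{gathered}
\dot x_1=\chi(x_1),\qquad\dot x_2=u(t-\tau(t)),\\
h_\pm=\mu\pm\big(u-g(x_1)\big),\qquad[\tau_-,\tau_+]=[2,2+\Delta],
\end{gathered}
\label{eq:example}
\end{equation}
with an exact model and zero input history. Take $\alpha_\pm(h)=h$, $\mu_\pm\equiv\mu$, and $\sigma_\pm\equiv0$. Then \eqref{eq:robust} reads $\dot h_\pm+h_\pm\ge\mu$. For every nominal law, its only solution is
\begin{equation*}
\kappa=g'(x_1)\chi(x_1)-u+g(x_1).
\end{equation*}
Let $\Dcal=\{|u-g(x_1)|<2\}$ and $\Xcal=\R^2$, and let $\Ucal$ be a sufficiently large bounded interval. After $\kappa$ and the model are cut off outside $\Xcal\times\Ucal$, Assumptions~\ref{as:plant} and~\ref{as:barrier} hold with margin $\mu$ and an absolute constant $L$.

For $t_c\ge\tau_+$, let $X$ solve $\dot X=\chi(X)$ with $X(t_c)=1$. A \emph{causal controller} is any deterministic rule that computes a locally integrable input $u(t)$ from $\y$ on $[0,t]$. It may depend on all parameters of the example.

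\begin{theorem}
\label{thm:lower}
Consider \eqref{eq:example}.

(a) Let $\nu\le\Delta$ and $t_c\ge3$. Suppose that a causal controller keeps $\z$ in $\Scal$ from both initial states $(X(0),0)$ and $(X(\eps),0)$, for all delays and measurements allowed by Assumption~\ref{as:delay}. Then $\mu\ge\Gamma/6$.

(b) Let $\eps=\nu=0$ and $\x(0)=(X(0),0)$. Suppose that a causal controller keeps $u=0$ on $[0,t_c-\tau_+)$ and is safe for all constant delays in $[\tau_-,\tau_+]$. Then $\mu\ge\Delta/2$. This applies to $\dot u=\kappa(\hat\x_{\rm p},u)$ whenever $\hat\x_{\rm p}(t)$ is the model prediction over a causally chosen horizon $\hat\tau(t)\in[\tau_-,\tau_+]$.
\end{theorem}

\begin{proof}
Safety means that each command is within $\mu$ of $g(x_1)$ when it arrives. Suppose that two safe scenarios have the same measurements on $[0,t]$, and that $u(t)$ arrives at positions $x_1,x_1'\in[2,4]$ in them. The command is the same in both, and $g'=1$ on $[2,4]$. Therefore
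\begin{equation}
|x_1-x_1'|\le2\mu.
\label{eq:twopoint}
\end{equation}

(a) In the reference scenario, $\tau\equiv2$, $x_1=X$, and $\y=\x$. Safety forces $|u|\le\mu$ up to time $t_c-2$, and $u(t_c)$ arrives at $x_1=3$. We give three other scenarios in which the reference measurement is admissible on $[0,t_c]$. In each, the measurement can be taken exact after $t_c$.

\emph{A different delay.} Let $\tau\equiv2+s$ with $s=\min\{\Delta,\eps/\mu\}$. Under the reference input, $x_1$ is unchanged. For $t\le t_c$, the state $x_2(t)$ changes by
\begin{equation*}
\Big|\int_{t-2-s}^{t-2}u\Big|\le\mu s\le\eps.
\end{equation*}
The command $u(t_c)$ arrives at $x_1=3+s$. By \eqref{eq:twopoint}, $s\le2\mu$, and hence $2\mu\ge\min\{\Delta,\sqrt\eps\}$.

\emph{A different position.} Let $\tau\equiv2$ and $x_1(t)=X(t+\eps)$. Under the reference input, $x_2$ is unchanged and $x_1$ changes by at most $\eps$. The arrival position is $3+\eps$, so $2\mu\ge\eps$.

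\emph{A drifting delay.} Let $\tau(t)=2+\min\{\Delta,\nu(t-t_c)_+\}$. Nothing changes up to $t_c$. The arrival position lies between $3+\min\{\Delta,2\nu\}$ and $4$, so $2\mu\ge\nu$.

Adding the three inequalities gives $6\mu\ge\Gamma$.

(b) For both $\tau\equiv2$ and $\tau\equiv2+\Delta$, we have $\x(t)=(X(t),0)$ up to time $t_c-\tau_++2=t_c-\Delta$. The command $u(t_c-\Delta)$ arrives at $x_1=3-\Delta$ and $x_1=3$, respectively. Thus \eqref{eq:twopoint} gives $\Delta\le2\mu$. For the last claim, the first component of $\hat\x_{\rm p}(t)$ is $X(t+\hat\tau(t))\le1$ when $t\le t_c-\tau_+$. On that interval, $\dot u=-u$ and hence $u=0$.
\end{proof}

To compare the two bounds, note that $X\to0$ uniformly on $[0,4]$ as $t_c\to\infty$. If $\Gamma>0$ and $t_c$ is large, the guess $\xib(0)=\mathbf0$ therefore has $e_0\le\Gamma$ for both initial states and all admissible delays. Theorem~\ref{thm:main}(c) gives safety for $\mu\ge2C_*\Gamma$, while no causal controller is safe for $\mu<\Gamma/6$. For $w=1$, the ratio of these thresholds is an absolute constant.

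\begin{remark}[Role of the Hypotheses]
If $\dot x_2=0$ in \eqref{eq:example}, then only \eqref{eq:injective} fails. The measurements carry no information about $\tau$, and \eqref{eq:twopoint} forces $\mu\ge\Delta/2$ for every controller. If instead we keep the plant and take $t_c=\tau_+$, then Theorem~\ref{thm:lower}(b) applies to every controller, although the initial history is safe and the data are exact. Thus a safe history alone, without a further condition on the start-up, does not allow a margin of order $\Gamma$.
\end{remark}

\section{Adaptive Cruise Control with Unknown Delay}
\label{sec:acc}

We examine the example of~\cite{kiss2026} analytically. The headway $D$ and the speed $v$ obey
\begin{equation*}
\dot D=v_{\rm L}-v,\qquad\dot v=u(t-\tau(t))-p(v),
\end{equation*}
and the constraints are given by $h_u=u_{\max}^2-u^2$ and
\begin{equation*}
h_x=D-T_{\rm h}v-\frac{(v-v_{\rm L})^2}{2u_{\max}}-D_{\rm sf}.
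\end{equation*}
In SI units, the parameters of~\cite{kiss2026} are $v_{\rm L}=14$, $T_{\rm h}=1.8$, $u_{\max}=1.96$, $D_{\rm sf}=3$, and
\begin{equation*}
p(v)=6.06\cdot10^{-5}+3.03\cdot10^{-3}v+1.52\cdot10^{-4}v^2.
\end{equation*}
All functions $\alpha$ are the identity, and $\Scal=\{h_e\ge0,\ h_u\ge0\}$. The plant satisfies Assumption~\ref{as:plant} on every bounded open box.

For the delay-free system, write $\dot v=u-p$ and $\Lambda:=T_{\rm h}+(v-v_{\rm L})/u_{\max}$. Then $h_e=v_{\rm L}-v-\Lambda\dot v+h_x$. Parametrize the input rate as $\dot u=\omega-u_{\max}-u$. Differentiation gives
\begin{equation}
\begin{aligned}
\dot h_e&=B-\Lambda\omega,\\
\dot h_u+h_u&=(u_{\max}+u)^2-2u\omega,
\end{aligned}
\label{eq:acc}
\end{equation}
where
\begin{equation*}
B:=T_{\rm h}u_{\max}-\dot v\Big(1+\frac{\dot v}{u_{\max}}\Big)+\Lambda(p+p'\dot v).
\end{equation*}

\emph{The margin is limited.} At a point with $h_e=0$, $u=-u_{\max}$, and $\Lambda>0$, the inequalities \eqref{eq:robust} require $\omega\ge\mu_u(0)$ and $B-\Lambda\omega\ge\Lambda\mu_e(0)$. For $v=20$, we have $B<3.90$ and $\Lambda>4.86$. Hence
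\begin{equation*}
\mu_e(0)+\mu_u(0)<0.81
\end{equation*}
for every nominal controller. With these barriers, Theorem~\ref{thm:source} can therefore certify $\Scal$ only for $\delta<0.41$. The values $1.0$ and $0.2$ used in~\cite{kiss2026} are incompatible at this point of $\Scal$. The point has $h_x<0$, so this does not contradict the safe trajectory simulated there.

\emph{A positive margin exists.} For $12\le v\le26$, we have $\Lambda>0$, $0.058\le p\le0.182$, and $0<p'\le0.011$. If $-u_{\max}\le u<0$, then $-2.15\le\dot v\le0$. It follows that $p+p'\dot v>0$ and $B\ge3.528-0.21>0$, so a small $\omega>0$ makes both expressions in \eqref{eq:acc} positive. If $u\ge0$, a sufficiently negative $\omega$ does so. Thus \eqref{eq:strict} is solvable on the whole part of $\Scal$ with $12\le v\le26$.

Proposition~\ref{prop:feasible} now provides a positive margin on a neighborhood $\Dcal$ of any compact subset of this part. Fix any delay interval, and let $\eps$ and $\nu$ be small enough that $C_*\Gamma$ is below this margin. By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:barrier}, a trajectory that is in $\Scal$ at time $T(t_*)<\tD$ satisfies $h_e\ge0$ and $|u|\le u_{\max}$ for as long as it remains in $\Dcal$. Since $h_e=\dot h_x+h_x$, the constraint $h_x\ge0$ is preserved as well if it holds at $T(t_*)$.

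\section{Conclusion}
\label{sec:conclusion}

For regular plants that are uniformly injective in the input, we replaced the assumed disturbance bound of predictor-based ICBFs by a proved one. After a finite start-up, a margin of order $\nu+\eps+\min\{\Delta,\sqrt\eps\}$ preserves state and input constraints under an unknown drifting delay. An example with $\nu\le\Delta\le1$ shows that this order is optimal in the worst case, and that predictor feedback without probing does not attain it. Our constants come from Gr\"onwall estimates and grow exponentially with $L\tau_+$. The analysis also assumes that the scalar searches over $\theta$ and $s$ are solved exactly. Sharper constants, numerical implementation, and output feedback are left for future work.

\end{document}
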